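# The Price of an Imperfect Verifier: Optimal Test-Time Search for Every Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time search for large language models (LLMs) is steered by a verifier, and a real verifier repeats its mistakes when asked again. We determine the cost of such errors in the rewinding model of Azarmehr, Behnezhad and Ghafari. An adversary may place the errors anywhere, subject only to bounds on their two tails among the children of each state.

For every pair of tails we give an explicit, entropy-like quantity $\Lambda$. We prove that the optimal worst-case number of generations is $\exp(\Lambda\pm O(\sqrt{\Lambda}\log N+\log^2N))$, where $N$ bounds the cost under a perfect verifier. A single algorithm attains the leading term without knowing the tails. For additive errors, the cost is $O(N)$ if and only if both tails have finite mean. For light tails we also find the exact growth rate of the overhead. For instance, Laplace tails of scale $\sigma$ cost a factor of $e^{(4/e+o(1))\sigma}$.

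## 1 Introduction

Methods such as Tree of Thoughts (Yao et al., 2023) and search with process verifiers (Lightman et al., 2023) score partial solutions and return to the promising ones. Azarmehr, Behnezhad and Ghafari (2026a) model this as search in a Markov chain with rewinding. Let $\mathrm{OPT}(x)$ be the least expected number of generations needed to reach the target from a state $x$. Given an exact oracle for $\mathrm{OPT}$, they prove that it is optimal to keep sampling from the best state seen so far.

An exact oracle is out of reach for an LLM, so they also examine two kinds of noise. If every query has fresh Laplace noise, averaging gives a polynomial algorithm. If the values are perturbed adversarially by a factor of $1\pm\varepsilon$, exponentially many steps may be needed.

A trained verifier fits neither description. Its errors cannot be averaged away by repeating a query, and they may be largest on the rare states that matter. What one can hope to know is how often errors of each size occur. This raises the question we answer: *given only the distribution of a verifier's errors, how much test-time computation is necessary and sufficient?*

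### 1.1 Our Contributions

**A Model of Persistent Errors:** The verifier is a fixed function $f$ that estimates $g(\mathrm{OPT})$ for a nondecreasing scale $g$. The choice $g(v)=v$ gives additive errors, and $g=\ln$ gives multiplicative ones. Low scores are good. Among the children of any state, the verifier's *optimism* (scoring too low) is stochastically bounded by a random variable $X$, and its *pessimism* by a random variable $Y$. We assume no independence. Let $C(N)$ be the best expected cost that can be guaranteed on all such instances with $\mathrm{OPT}(x_0)\le N$.

**The Optimal Exponent:** For a gap $t\ge0$, define
$$\rho(t)=\inf_{\varphi}\Big\{\frac1e\,\mathbb E\,\varphi(t-X)+\mathbb E\ln\frac1{\varphi(Y)}\Big\},\tag{1}$$
where $\varphi$ ranges over nonincreasing functions $[-\infty,\infty]\to(0,1]$. One can read $\varphi$ as the probability of accepting a score. The first term charges linearly for accepting a state whose correct score is $t$. The second charges logarithmic loss on a state whose correct score is $0$. Put
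$$\rho_v(u)=\rho\big(g(v)-g(u)\big),\qquad \Lambda(N)=\sup_{0<v\le N}\int_0^v\rho_v(u)\,du .$$

**Theorem 1.1.** *For every $g$, $X$, $Y$ and integer $N\ge2$,*
$$\ln C(N)=\Lambda(N)\pm O\big(\sqrt{\Lambda(N)}\,\ln N+\ln^2N\big).$$
*The constant is absolute, and the lower bound holds even for algorithms that know the chain.*

Table 1 lists examples. The third row gives the exact rate for the adversarial model of Azarmehr et al. (2026a). The next two rows show that overlooking good steps is more expensive than approving bad ones.

*Table 1. Values of the exponent, derived in Appendix B. Here $\eta\le 1/e$ and $0<a<1$.*

| Errors | $\Lambda(N)$ |
|---|---|
| Additive, at most $\sigma\le N/2$ | $2\sigma/e$ |
| Additive, Laplace tails of scale $\sigma$ | $\to4\sigma/e$ as $N\to\infty$ |
| Within a factor $1\pm\varepsilon$ | $\frac{2\varepsilon}{e(1+\varepsilon)}N$ |
| An $\eta$ fraction arbitrarily optimistic, the rest exact | $\eta N/e$ |
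| An $\eta$ fraction arbitrarily pessimistic, the rest exact | $\eta\ln(1/\eta)\,N$ |
| Additive, optimistic only, tail $t^{-a}$ | $\sim\frac{1}{e(1-a)}N^{1-a}$ |
| Additive, pessimistic only, tail $t^{-a}$ | $\sim\frac{a}{1-a}N^{1-a}\ln N$ |
| Unrestricted | $N/e$ |

**The Algorithm:** Algorithm 1 grows trees called *sweeps*, in which a node's expected number of children is proportional to a function $\varphi$ of its score. It then keeps the path to a *uniformly random* node. Sweeps are normalized so that lineages making no true progress stay small. Thus, if the budget runs out before the target appears, most nodes have an ancestor that made true progress, although the algorithm cannot tell which one.

> **Algorithm 1: Sweep and resample**
>
> **Input:** a state $x_0$, a bound $N$, and a budget $M$.
>
> 1. Set $L\gets\{x_0\}$.
> 2. For $v=N-1,\dots,0$:
>    - Run independent sweeps from $L$ using the plan for level $v$ (Section 3.1). Stop as soon as $M$ nodes have been generated.
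>    - Choose one of these $M$ nodes uniformly. Replace $L$ by that node and those of its ancestors that were generated in this phase.

Knowledge of the error distribution is not needed for the leading term.

**Theorem 1.2.** *Suppose scores lie in a known set of size $S\ge2$, and let $\delta\in(0,1/5]$. There is an algorithm, depending only on this set, $N$ and $\delta$, whose expected cost is at most*
$$\exp\big((1+O(\delta))\Lambda(N)+O(\delta^{-2}\ln^2(N/\delta)\ln S)\big)$$
*whenever $\mathrm{OPT}(x_0)\le N$. This holds for every $(g,X,Y)$ that the verifier satisfies.*

**Additive Errors:** We also characterize when persistent errors cost only a constant factor.

**Theorem 1.3.** *Let $g(v)=v$.*

*(a) If $\mathbb EX+\mathbb EY<\infty$, then $C(N)=O(N)$. Otherwise $C(N)/N\to\infty$.*

*(b) Let $X=\sigma X_1$ and $Y=\sigma Y_1$, where $X_1,Y_1$ have finite exponential moments. Let $\rho_1$ be the function (1) for $X_1,Y_1$, and put $\kappa=\int_0^\infty\rho_1$. As $\sigma\to\infty$, uniformly in $N\ge\sigma^2$,*
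$$C(N)=N\exp\big(\kappa\sigma\pm O(\sqrt\sigma\ln\sigma)\big).$$

*(c) If the mean squared error among the children of every state is at most $\sigma^2$, where $\sigma\ge1$, then $e^{O(\sigma)}N$ expected steps suffice.*

The exponential dependence in (c) is necessary, by (b) for bounded errors.

**Scope:** The results are worst-case over the placement of errors, and the tail bounds must hold at every parent. Theorem 1.1 identifies the leading term only when $\Lambda\gg\ln^2N$. We have not optimized lower-order terms, and we report no experiments. Appendix A discusses earlier work and the origins of our tools.

## 2 Preliminaries

**The Formal Model:** An instance consists of a finite Markov chain $(\Omega,P)$, a start $x_0$, a target $z$, and a verifier $f:\Omega\to[-\infty,\infty]$. In one step, the algorithm picks an existing node, with state $x$, and generates a child $y\sim P(x,\cdot)$. It observes only $f(y)$ and whether $y=z$. We set $f(z)=0$.

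Expectations over $y$ refer to one draw from a fixed parent. We write $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$, $a_+=\max(a,0)$, and $h(r)=r\ln(1/r)$.

The one result we use from Azarmehr et al. (2026a, Section 3.1) is their recursion for $\mathrm{OPT}$. Rearranged, it says that
$$\mathbb E\big(\mathrm{OPT}(x)-\mathrm{OPT}(y)\big)_+=1\quad\text{whenever }0<\mathrm{OPT}(x)<\infty.\tag{2}$$

**Definition 2.1 (Potentials).** A function $U:\Omega\to[0,\infty]$ with $U(z)=0$ is a *$\delta$-potential* if $\mathbb E(U(x)-U(y))_+\ge1-\delta$ whenever $0<U(x)<\infty$. States with $U=0$ are *goals*.

**Definition 2.2 (Admissible Verifiers).** Let $X,Y$ take values in $[0,\infty]$. Let $g$ be nondecreasing on $(0,\infty]$ and finite on $(0,\infty)$. The verifier is *admissible for $U$* if, for every parent and every $t\ge0$,
$$\Pr[U(y)>0,\ f(y)<g(U(y))-t]\le\Pr[X>t],$$
$$\Pr[U(y)>0,\ f(y)>g(U(y))+t]\le\Pr[Y>t].$$
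An instance is *admissible* if this holds for $U=\mathrm{OPT}$.

Formally, $C(N)$ is the infimum over algorithms of the supremum of the expected cost over admissible instances with $\mathrm{OPT}(x_0)\le N$. The algorithm may depend on $g,X,Y,N$.

Taking $\varphi\equiv1$ in (1) shows that $\rho\le1/e$. Also, $\rho$ is nonincreasing, so $\rho_v(u)$ is nondecreasing in $u$.

## 3 The Optimal Exponent

### 3.1 The Algorithm

We prove the upper bound for arbitrary potentials, as needed in Section 4. The algorithm does not have to recognize goals.

**Proposition 3.1.** *Let $N\ge2$ be an integer and $\delta\in(0,1/5]$. Let $U$ be a $\delta$-potential with $U(x_0)\le N$, and let $f$ be admissible for $U$. With parameters depending only on $g,X,Y,N,\delta$, Algorithm 1 visits a goal with probability at least $3/4$. Its number of steps is*
$$NM\le\exp\big((1+O(\delta))\Lambda(N)+O(\delta^{-1}\ln^2(N/\delta))\big).$$

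Set $K=\lceil\log_{1+\delta}N\rceil$ and $D=\lceil N/\delta\rceil$.

**Definition 3.2 (Plans).** A *plan* is a sequence $(\varphi_k,c_k)_{k=0}^K$, where $\varphi_k$ is a nonincreasing map from scores to $[1/N,1]$ and $c_k\in[1/N,1]$.

The plan has *cost at most $A$ at level $v$* if there are rates $\lambda_0,\dots,\lambda_K\le2$ and a nondecreasing map $k:\{1,\dots,v+1\}\to\{0,\dots,K\}$ such that $\sum_j\lambda_{k(j)}\le A$ and, for every parent,
$$\mathbb E[\varphi_k(f(y));\,U(y)>v]\le c_k\quad\text{for all }k,\tag{3}$$
$$\frac{c_{k(j)}}e+\mathbb E\Big[\ln\frac1{\varphi_{k(j)}(f(y))};\,0<U(y)\le j\Big]\le\lambda_{k(j)}\quad\text{for all }j.\tag{4}$$

Good plans come directly from near-minimizers of (1). The proof of the next lemma is in Appendix B.

**Lemma 3.3.** *For each $v\in\{0,\dots,N-1\}$, there is a plan depending only on $g,X,Y,N,\delta,v$ whose cost at level $v$ is at most $(1+\delta)(\Lambda(N)+2)$. Its rates are at most $1+\delta$.*

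A *sweep* from a list $L$ is the following branching process. It starts with one token $(x,k)$ of generation $1$ for each $x\in L$ and each $k\in\{0,\dots,K\}$. A token $(x,k)$ of generation $d$ draws one child $y$ of $x$. If $d<D$, then for every $k'\le k$ it independently creates
$$\mathrm{Poisson}\big(\varphi_k(f(y))/c_k\big)$$
tokens $(y,k')$ of generation $d+1$. Tokens are processed in any fixed order. The index $k$ is a guess about how far the lineage has progressed.

Call a generated node *stale* if it and all its ancestors generated in the sweep have $U>v$.

**Lemma 3.4.** *Under (3), a sweep generates at most $|L|\,D(D+1)^K$ stale nodes in expectation.*

*Proof.* Fix indices $k_1\ge\dots\ge k_d$. Count the tokens of generation $d$ whose lineage used these indices and has drawn only states with $U>v$. For $d=1$ there are $|L|$ such tokens. By (3), extending the index sequence by one does not increase the expected count.

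Every stale node is drawn by such a token. For each $d\le D$, there are $\binom{d+K}{K}\le(D+1)^K$ index sequences. ∎

The next lemma is where the form of (1) is used. Put $\theta=\frac{1+\delta}{1-2\delta}\le2$ and $B=12N^2/\delta$.

**Lemma 3.5.** *Suppose the plan has cost at most $A$ at level $v\le N-1$, and $L$ contains a state with $0<U\le v+1$. Then a sweep generates a goal with probability at least $q:=B^{-K-1}e^{-\theta A}$.*

*Proof.* For a state with $0<U(x)\le v+1$, write $k(x)=k(\lceil U(x)\rceil)$ and define
$$F(x)=B^{-k(x)-1}\exp\Big(-\theta\int_0^{U(x)}\lambda_{k(\lceil u\rceil)}\,du\Big).$$
Then $q\le F(x)\le1/B$.

We claim that a token $(x,k(x))$ of generation $d$, with $U(x)\le\delta(D-d+1)$, leads to a goal with probability at least $F(x)$. The case $d=1$ is the lemma. We use downward induction on $d$.

Let $k=k(x)$, $c=c_k$ and $\lambda=\lambda_k$. For the child $y$, put $\Delta=(U(x)-U(y))_+$ and $\varphi=\varphi_k(f(y))$. Let $\psi=\ln(1/\varphi)$ if $0<U(y)\le U(x)$, and $\psi=0$ otherwise. Let $p(y)$ be the probability of success given $y$. We show that
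$$p(y)\ge\frac{F(x)}{1+\delta}\cdot\frac ec\,\big(\theta\lambda\Delta\,\mathbf 1[\Delta\ge\delta]-\psi\big).\tag{5}$$

If $\Delta<\delta$, the right side is at most $0$. So let $\Delta\ge\delta$, and note that $e\theta\lambda\Delta\le12N$. If $y$ is a goal, the right side is at most $12N^2/B\le1=p(y)$.

Otherwise $0<U(y)\le\delta(D-d)$. Thus $d<D$, and the induction hypothesis applies to each new token $(y,k(y))$. Since $\varphi F(y)/c\le N/B\le\delta$,
$$p(y)\ge1-e^{-\varphi F(y)/c}\ge\frac{\varphi F(y)}{(1+\delta)c}.$$
There are two cases.

- If $k(y)<k$, then $\varphi F(y)/F(x)\ge B/N\ge12N$.
- If $k(y)=k$, then $\varphi F(y)/F(x)=e^{\theta\lambda\Delta-\psi}\ge e(\theta\lambda\Delta-\psi)$, because $e^s\ge es$ for all real $s$.

This proves (5).

Now average over $y$. Since $U$ is a $\delta$-potential, $\mathbb E[\Delta;\Delta\ge\delta]\ge1-2\delta$. By (4), $\mathbb E\psi\le\lambda-c/e$, and in particular $e\lambda\ge c$. Hence
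$$\mathbb E\,p(y)\ge\frac{F(x)}{1+\delta}\cdot\frac ec\Big((1+\delta)\lambda-\lambda+\frac ce\Big)=\frac{F(x)}{1+\delta}\Big(1+\delta\frac{e\lambda}c\Big)\ge F(x).\qquad∎$$

*Proof of Proposition 3.1.* Use the plans of Lemma 3.3, with $A=(1+\delta)(\Lambda(N)+2)$. The list always has at most $D$ nodes. Let $Z=D^2(D+1)^K$ and $M=\lceil4NZ/q\rceil$. The bound on $NM$ follows from $K=O(\delta^{-1}\ln N)$.

We maintain the following invariant: at the start of phase $v$, either a goal has been visited or $L$ contains a state with $U\le v+1$. It holds initially. Suppose it holds at phase $v$ and no goal has been visited.

Imagine running sweeps forever, and let $\tau$ be the index of the first one that generates a goal. Lemma 3.5 gives $\mathbb E\tau\le1/q$. The event $\tau\ge i$ is independent of sweep $i$. Therefore, by Lemma 3.4, sweeps $1,\dots,\tau$ contain at most $Z/q$ stale nodes in expectation.

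If the first $M$ nodes contain no goal, they all belong to these sweeps. Consequently,
$$\Pr[\text{no goal is generated and the chosen node is stale}]\le\frac{Z}{qM}\le\frac1{4N}.$$
Outside this event, either a goal has been generated or the new list contains a state with $U\le v$. After phase $0$, both alternatives mean that a goal was visited. A union bound over the $N$ phases completes the proof. ∎

*Proof of the upper bound in Theorem 1.1.* By (2), $\mathrm{OPT}$ is a $\delta$-potential whose only goal is $z$. Repeat Algorithm 1 until it succeeds, with $\delta=\min\{1/5,\ \ln N/\sqrt{\Lambda(N)}\}$. Since $\Lambda(N)\le N$, we have $\ln(N/\delta)=O(\ln N)$. ∎

### 3.2 Unknown Error Distributions

*Proof of Theorem 1.2.* Let $\Gamma$ be the set of powers of $1+\delta$ in $[1/N,1]$. Take a plan from Lemma 3.3. Round the values of each $\varphi_k$ up to $\Gamma$, and replace $c_k$ by $\min\{1,(1+\delta)c_k\}$ rounded up to $\Gamma$. Then (3) still holds, and (4) holds with rates $(1+\delta)^2\lambda_k\le2$.

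On $S$ possible scores, the number of plans with values in $\Gamma$ is
$$\Pi\le\big((S+1)^{K+1}(K+1)\big)^{K+1}=\exp(O(K^2\ln S)).$$
In each phase, run every such plan with its own budget $M$, and let the new list be the union of the $\Pi$ chosen paths.

Now $|L|\le\Pi D$, so $Z$ grows by a factor of $\Pi$. One good plan is enough to preserve the invariant. Hence a run succeeds with probability at least $3/4$ once $M$ exceeds the corresponding value of $4NZ/q$. Try $M=1,2,4,\dots$ in turn. Beyond that value, the expected costs of successive runs decrease geometrically. ∎

### 3.3 A Matching Lower Bound

Our hard instances are combination locks whose scores have the same distribution from every parent.

**Definition 3.6 (Locks).** A *lock* has a finite set of positions in $[0,v]$ and a finite set of symbols, each with a score. It starts at position $v$, and position $0$ is the target.

From position $u$, a symbol $i$ is drawn from a fixed distribution. Using $u$, $i$ and fresh private randomness, the lock then either *advances* to a position below $u$ or *resets* to $v$. The target always resets. A non-target state consists of its position and last symbol, and has that symbol's score.

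We require that the new position $u'$ satisfy $\mathbb E(u-u')_+=1$ for every $u>0$.

**Lemma 3.7.** *In a lock, $\mathrm{OPT}$ equals the position. Suppose that, given any sequence of symbols along a path from the start, the path ends at the target with probability at most $p$. Then every algorithm needs at least $1/(2p)$ steps in expectation.*

*Proof.* Consider the smallest position seen so far. Any step decreases it by at most $1$ in expectation, and a step from a minimizer decreases it by exactly $1$ in expectation. Its total decrease is the initial position, which gives the first claim.

For the second claim, run the algorithm for $m$ steps, showing it every symbol but never announcing the target. The symbols are independent and identically distributed whichever parents it chooses. Thus the tree and its symbols are independent of the private randomness, and each node is the target with probability at most $p$.

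The real run agrees with this one until the target first appears. So its length $\tau$ satisfies $\Pr[\tau\le m]\le mp$, and $\mathbb E\tau\ge\sum_{m\ge0}(1-mp)_+\ge1/(2p)$. ∎

The advance probabilities come from the dual of (1).

**Lemma 3.8.** *Let $v>0$ and let $W\ge2$ be an integer. There are scores $s_1\le\dots\le s_W\le g(v)$ such that*
$$\tfrac1W\,\#\{i:s_i<g(v)-t\}\le\Pr[X>t]\quad\text{for all }t\ge0.\tag{6}$$
*Moreover, for every $u\in(0,v]$ there are $r_1,\dots,r_W\in\{0\}\cup[W^{-2},1/e]$ such that*
$$\frac1W\sum_ih(r_i)\ge\rho_v(u)-\frac2W,\qquad\frac1W\sum_{i:\,s_i>g(u)+t}r_i\le\Pr[Y>t]\quad\text{for all }t\ge0.\tag{7}$$

*Proof.* Let $\xi_i=\inf\{t\ge0:\Pr[X>t]\le i/W\}$, possibly infinite, and let $s_i=g(v)-\xi_i$. Let $X'=\xi_i$ for a uniformly random $i$. Since $\xi_i>t$ exactly when $i<W\Pr[X>t]$,
$$\Pr[X>t]-1/W\le\Pr[X'>t]\le\Pr[X>t].$$
The right inequality is (6). The left one gives $\mathbb E\varphi(g(v)-X')\ge\mathbb E\varphi(g(v)-X)-1/W$ for every $\varphi$ allowed in (1).

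Put $\beta_i=\Pr[g(u)+Y\ge s_i]$. For $r\in[0,1/e]^W$ and $\mu\in[0,\infty)^W$, define
$$\mathcal L(r,\mu)=\frac1W\sum_jh(r_j)+\sum_i\mu_i\Big(\beta_i-\frac1W\sum_{j\ge i}r_j\Big).$$
For $a\ge0$, the maximum of $h(r)-ar$ over $[0,1/e]$ is $e^{-1-a}$. Given $\mu$, let $\varphi(s)=\exp(-\sum_{i:s_i\le s}\mu_i)$. Then
$$\begin{aligned}\max_r\mathcal L(r,\mu)&=\frac1{eW}\sum_je^{-\sum_{i\le j}\mu_i}+\sum_i\mu_i\beta_i\\&\ge\frac1e\,\mathbb E\varphi(g(v)-X')+\mathbb E\ln\frac1{\varphi(g(u)+Y)}\ \ge\ \rho_v(u)-\frac1W .\end{aligned}$$

The function $\mathcal L$ is continuous, concave in $r$ on a compact convex set, and linear in $\mu$. So $\max_r\inf_\mu\mathcal L=\inf_\mu\max_r\mathcal L$ by the minimax theorem (Sion, 1958). We obtain $r$ with $\frac1W\sum_jh(r_j)\ge\rho_v(u)-1/W$ and $\frac1W\sum_{j\ge i}r_j\le\beta_i$ for all $i$.

Applying the last bound to the first $i$ with $s_i>g(u)+t$ gives the second part of (7). Finally, replace every $r_i<W^{-2}$ by $0$. This lowers the average of $h$ by at most $h(W^{-2})\le1/W$. ∎

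**Proposition 3.9.** *Let $W\ge2$ be an integer, $\delta\in(0,1/5]$, and $1\le u_0\le v\le u_0+W$. There is an admissible instance with $\mathrm{OPT}(x_0)=v$ on which every algorithm has expected cost at least*
$$u_0\cdot\exp\Big((1-\delta)\int_{u_0}^v\rho_v(u)\,du-O(\delta^{-1}\ln^2W)\Big).$$

*Proof.* We first divide $[u_0,v]$ into cells on which $\rho_v$ is nearly constant. Let $\lambda_k=(1+\delta)^k/W$ for $k\ge0$. For each integer $j\ge0$ with $u_0+j+1\le v$, assign to the interval $[u_0+j,u_0+j+1]$ the largest $k$ such that $\lambda_k\le\rho_v(u_0+j)-2/W$, if there is one.

By monotonicity, the intervals assigned to $k$ form a single cell $[a_k,b_k]$. There are $O(\delta^{-1}\ln W)$ cells. Since there are at most $W$ unit intervals,
$$\sum_k\lambda_k(b_k-a_k)\ge\frac1{1+\delta}\sum_j\Big(\rho_v(u_0+j)-\frac3W\Big)\ge(1-\delta)\int_{u_0}^v\rho_v-4.\tag{8}$$

Let $r^{(k)}$ be given by Lemma 3.8 at $u=a_k$. Define
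$$H_k=\frac1W\sum_ih(r_i^{(k)})\ge\lambda_k,\qquad R=2\ln W,\qquad m_k=R/H_k.$$
The average $\bar r_k$ of $r^{(k)}$ is at least $H_k/R=1/m_k$. Call a cell *long* if $b_k-a_k>2m_k$.

The lock draws $i$ uniformly from $\{1,\dots,W\}$ and shows the score $s_i$. At position $u>0$, it follows the first applicable rule below, and resets whenever it does not advance.

1. If $u\in[a_k+m_k,\,b_k-m_k]$ for a long cell $k$, it advances by $\ln(1/r_i^{(k)})/H_k$ with probability $r_i^{(k)}$.
2. If some long cell has $b_k\le u$, take the highest such cell and let $d=u-(b_k-m_k)$. The lock advances by $d$ with probability $r_i^{(k)}/(\bar r_kd)$. This is at most $r_i^{(k)}$, since $d\ge m_k$.
3. Otherwise it advances to the target with probability $1/u$.

Each rule has expected advance $1$. An advance under rule 1 has length at most $m_k$, so it stays in its cell. Advances under rules 1 and 2 have length at least $1$ and land in $[u_0,v]$. Hence finitely many positions are reachable, and a run without resets has at most $W+1$ steps.

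Next we check admissibility. Every position is at most $v$, so the optimism bound follows from (6). A child that resets has no pessimistic error, because $s_i\le g(v)$. Given $i$, rules 1 and 2 advance with probability at most $r_i^{(k)}$ and land at or above $a_k$. The pessimism bound therefore follows from (7).

Finally, a run from $v$ to the target without resets covers a distance of at least $b_k-a_k-2m_k$ under rule 1 in every long cell. Under that rule, an advance of length $\Delta$ has probability $e^{-H_k\Delta}$ given its symbol. So, given the symbols, the run has probability at most
$$p_0=\frac1{u_0}\exp\Big(-\sum_k\big(\lambda_k(b_k-a_k)-2R\big)\Big).$$
We may include the short cells in this sum because their terms are nonpositive.

For a given node, such a run could start at any of at most $W+1$ ancestors. Apply Lemma 3.7 with $p=(W+1)p_0$, and use (8). ∎

*Proof of the lower bound in Theorem 1.1.* Choose $v\in[1,N]$ with $\int_1^v\rho_v\ge\Lambda(N)-1$. Apply Proposition 3.9 with $u_0=1$, $W=N$, and the same $\delta$ as in the upper bound. ∎

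## 4 Additive Errors

Throughout this section, $g(v)=v$.

### 4.1 A Linear Algorithm under Finite Mean

To make the cost linear in $N$, we run Algorithm 1 only on windows of values of constant width. The difficulty is that progress may come from jumps too rare to be seen within a bounded budget. We handle this with a stack that grants each node a number of attempts proportional to its apparent progress.

Assume $\mathbb EX+\mathbb EY<\infty$. Choose parameters in the following order.

- Let $1/\delta\ge5$ be an integer.
- Let $w\ge2$ be an integer with $\mathbb E[X;X>w]\le\delta/512$ and $\mathbb E(Y-w)_+\le\delta/2$.
- Let $m-1$ be the number of steps in Proposition 3.1 with $4w$ in place of $N$.
- Let $J\ge w$ satisfy $m\,\mathbb E[X;X>J]\le\delta/512$.

None of these depends on $N$.

**Proposition 4.1.** $C(N)=O(N\cdot mJ^2\delta^{-3}\ln m)$.

An *entry* is a pair $(x,\ell)$ of a node and an integer label. It is *sound* if $\mathrm{OPT}(x)\le\ell$. Relative to $\ell$, the *gain* of a node is
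$$\Delta(y)=\big\lfloor(\ell-f(y)_+)/2\big\rfloor_+ .$$

> **Algorithm 2: One round on an entry $(x,\ell)$**
>
> 1. Let $b=(\ell-4w)_+$. Run Algorithm 1 from $x$ with bound $4w$ and scores $f-b$. Let $\mathcal S$ consist of $x$ and the $m-1$ generated nodes.
> 2. For each parent in $\mathcal S$, estimate $\mathbb E[\Delta(y);\,w\le\Delta(y)<J]$ from $\lceil512J^2\delta^{-2}\ln(6m)\rceil$ children. Let $\hat x$ have the largest estimate.
> 3. Draw a new child of $\hat x$, and call it a candidate if its gain is at least $w$. Also draw a new child of each node in $\mathcal S$, and call it a candidate if its gain is at least $J$.
> 4. If $z$ was generated, return $(y^*,\Delta^*)=(z,\ell)$. Otherwise return a candidate of largest gain together with its gain, or $(x,0)$ if there is no candidate.

**Lemma 4.2.** *For every entry, $\mathbb E[\Delta^*;\,\mathrm{OPT}(y^*)>\ell-\Delta^*]\le\delta/256$. For every sound entry with $x\ne z$, $\mathbb E\Delta^*\ge\delta/32$.*

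*Proof.* Suppose $\Delta(y)\ge1$ and $\mathrm{OPT}(y)>\ell-\Delta(y)$. Since $f(y)\le\ell-2\Delta(y)$, the optimistic error of $y$ exceeds $\Delta(y)$. The candidates are fresh draws, so the first expectation is at most
$$\mathbb E[X;X>w]+m\,\mathbb E[X;X>J]\le\delta/256 .$$

Now let the entry be sound. Call a state *ready* if its child satisfies $\mathbb E(b-\mathrm{OPT}(y))_+\ge\delta$. By (2), every non-target state with $\mathrm{OPT}\le b$ is ready. Set $U=0$ on $z$ and on ready states, and $U=\mathrm{OPT}-b>0$ elsewhere. If $0<U(x')<\infty$, then
$$\mathbb E(U(x')-U(y))_+\ge\mathbb E(\mathrm{OPT}(x')-\mathrm{OPT}(y))_+-\mathbb E(b-\mathrm{OPT}(y))_+\ge1-\delta .$$
Thus $U$ is a $\delta$-potential. Moreover, $f-b$ is admissible for $U$, and $U(x)\le4w$. By Proposition 3.1, $\mathcal S$ contains $z$ or a ready state with probability at least $3/4$.

If it contains $z$, then $\Delta^*=\ell\ge1$. Otherwise, consider a ready parent in $\mathcal S$. Its existence forces $b=\ell-4w>0$. For its child $y$, let $\zeta=(f(y)-\mathrm{OPT}(y))_+$ if $\mathrm{OPT}(y)<b$, and $\zeta=0$ otherwise. Put
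$$\gamma=(b-\mathrm{OPT}(y))_+-(\zeta-w)_+ .$$
Then $\mathbb E\gamma\ge\delta-\mathbb E(Y-w)_+\ge\delta/2$. When $\gamma>0$, we have $\ell-f(y)_+\ge3w+\gamma$, and hence $\Delta(y)\ge w+\gamma/2$. It follows that
$$\mathbb E[\Delta(y);\,\Delta(y)\ge w]\ge\delta/4 .$$

If gains of at least $J$ contribute at least $\delta/8$ to this expectation, then this parent's child in step 3 gives expected gain at least $\delta/8$.

Otherwise, gains in $[w,J)$ contribute at least $\delta/8$. By Hoeffding's inequality, all estimates in step 2 are within $\delta/32$ with probability at least $2/3$. In that event, the child of $\hat x$ gives expected gain at least $\delta/16$.

Altogether, $\mathbb E\Delta^*\ge\frac34\cdot\frac23\cdot\frac\delta{16}=\frac\delta{32}$. ∎

*Proof of Proposition 4.1.* Let $Q=64/\delta$, and keep a stack of entries that is initially empty. In each round, pop the top entry $(x,\ell)$, or use the sound entry $(x_0,N)$ if the stack is empty. Run Algorithm 2 and push $Q\Delta^*$ copies of $(y^*,\ell-\Delta^*)$. Then halt if $y^*=z$.

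By induction, the $i$-th entry from the bottom has label at most $N-i/Q$. Labels are nonnegative, so the stack never holds more than $QN$ entries.

By Lemma 4.2, every round pushes at most $1/4$ unsound entries in expectation. A round on a sound entry pushes at least $2-1/4=7/4$ sound entries in expectation.

Truncate the process after any fixed number of rounds. Let $T_s$ and $T_u$ count the rounds on sound and unsound entries. Every unsound entry that is popped was pushed earlier. Every sound entry that is pushed is either popped or left on the stack. Therefore
$$\mathbb ET_u\le\tfrac14\,\mathbb E(T_s+T_u),\qquad\tfrac74\,\mathbb ET_s\le\mathbb ET_s+QN .$$
These give $\mathbb E(T_s+T_u)\le2QN$, regardless of the truncation. Each round takes $O(mJ^2\delta^{-2}\ln m)$ steps. ∎

Doubling a guess for $N$ turns this into an $O(\mathrm{OPT}(x_0))$ bound with no prior knowledge of $N$. When $N\ge4w$ is given, the same proof works for $g(v)=\min(v,N)$. The verifier then need not distinguish among states whose values exceed $N$.

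### 4.2 A Lower Bound for Infinite Mean

**Proposition 4.3.** *If $\mathbb EX+\mathbb EY=\infty$, then $C(N)/N\to\infty$.*

*Proof.* Let $Z$ be whichever of $\lfloor X\rfloor$ and $\lfloor Y\rfloor$ has infinite mean. The function $G(t)=\mathbb E\min(Z,t)$ is continuous, strictly increasing and unbounded. Define $t^+$ by $G(t^+)=G(t)+2$.

Fix an integer $k\ge1$. Choose $T$ with $G(T)=2k+2$, and let $N\ge2T$. Cap $Z$ at $\lceil T\rceil$, which does not change $G$ on $[0,T]$.

We build a lock with $v=N$, writing its position as $N-t$. Each transition draws $Z$ and a private fair coin.

- If $G(t)<2k$, the coin is heads and $Z>t$, then $t$ becomes $\min(Z,t^+)$.
- If $G(t)\ge2k$, the lock advances to the target with probability $1/(N-t)$. This is at most $2/N$, since $t\le T$.
- In all other cases it resets.

In the first case the expected advance is $(G(t^+)-G(t))/2=1$. Finitely many positions are reachable, since $Z$ takes finitely many values and $t^+\ge t+2$.

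If $Z$ comes from $X$, let $Z$ be the symbol, with score $N-Z$. There is then no pessimism, and the optimism is at most $Z$. If $Z$ comes from $Y$, keep $Z$ private and give every non-target state the score $N$. There is then no optimism, and the pessimism is at most $Z$. Both instances are admissible.

A node can have $G(t)\ge2k$ only if its last $k$ coins were heads. Lemma 3.7, with $p=2^{1-k}/N$, gives $C(N)\ge2^{k-2}N$. Since $k$ was arbitrary, the claim follows. ∎

### 4.3 The Optimal Overhead

*Proof of Theorem 1.3.* Part (a) follows from Propositions 4.1 and 4.3.

For the other parts, take $\varphi=1$ on $[-\infty,t/2]$ and $\varphi=a\in(0,1]$ elsewhere in (1). This gives
$$\rho(t)\le\big(\Pr[X\ge t/2]+a\big)/e+\Pr[Y>t/2]\ln(1/a).\tag{9}$$
Scaling $X$ and $Y$ by $\sigma$ replaces $\rho(t)$ by $\rho(t/\sigma)$.

(b) By (9) with $a=e^{-t}$, the function $\rho_1$ decays exponentially. So $\kappa<\infty$, and $\Lambda\le\kappa\sigma$ for every $N$.

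Take $1/\delta=\lceil\sqrt\sigma/\ln\sigma\rceil$. The exponential moments allow $w=O(\sigma\ln\sigma)$. Then $\ln m\le\kappa\sigma+O(\sqrt\sigma\ln\sigma)$, and $J=O(\sigma^2)$ suffices. Proposition 4.1 gives the upper bound.

For the lower bound, apply Proposition 3.9 with $v=N$, $W=\lfloor\sigma^2/2\rfloor$ and $u_0=N-W\ge N/2$. The integral there equals $\sigma\int_0^{W/\sigma}\rho_1=\kappa\sigma-o(1)$.

(c) By Markov's inequality, the verifier is admissible with both tails equal to $\min(1,\sigma^2/t^2)$. For $\sigma=1$, (9) with $a=\min(1,t^{-2})$ shows that $\rho$ is integrable. Hence $\Lambda=O(\sigma)$.

With $\delta=1/5$, we may take $w=O(\sigma^2)$, $m=e^{O(\sigma)}$ and $J=O(\sigma^2m)$ in Proposition 4.1. ∎

## A Comparison to Related Work

**Rewinding.** Markov chains with rewinding were introduced by Azarmehr, Behnezhad, Ghafari and Sudan (2026b) for state identification. The hitting problem, the recursion (2) and the question of noisy values come from Azarmehr et al. (2026a), which is the closest work to ours. Their positive result relies on independent re-evaluations of a state. Their lower bound concerns multiplicative errors and has no matching algorithm. Dumitriu et al. (2003) give a related index rule for choosing which of several chains to advance.

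**Imperfect process verifiers.** Rohatgi et al. (2025), Golowich et al. (2026) and Zhu and Lu (2026) study sampling from a reward-tilted distribution. Their verifiers approximate the expected reward of a plain rollout, under uniform, average-case or Bellman-error conditions. Both the task and the estimated quantity differ from ours, and their bounds are not relative to the optimal rewinding cost. Joo and Klabjan (2026) analyze the failure of greedy and beam search under Gaussian score noise.

**Heuristic search.** Pohl (1970), Huyn et al. (1980) and Dinh et al. (2012) relate the running time of A\* and similar procedures to the accuracy of the heuristic. Asai (2026) shows that the tail of independent, frozen noise governs lower bounds for greedy best-first search. These works analyze particular algorithms. Theorem 1.1 optimizes over all algorithms and covers every pair of tails.

**Techniques.** Sweeps are a form of splitting (Kahn and Harris, 1951; Aldous and Vazirani, 1994). The function $F$ in Lemma 3.5 resembles the subsolutions of Dean and Dupuis (2009). Lemma 3.8 is in the spirit of least favorable distributions in robust testing (Huber and Strassen, 1973). Combination locks are standard hard instances in reinforcement learning. The stack in Section 4.1 draws on backtracking with noisy comparisons (Feige et al., 1994) and on depth-first search in supercritical branching processes (Karp and Pearl, 1983).

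## B Omitted Proofs

*Proof of Lemma 3.3.* For $1\le j\le v$, choose a function whose objective in (1), at the gap $g(v)-g(j)$, is at most $\rho_v(j)+1/(2N)$. Let $\varphi^\circ$ be its maximum with $1/N$. This raises the first term by at most $1/(eN)$ and does not raise the second. Define
$$\varphi^{(j)}(s)=\varphi^\circ(s-g(j)),\qquad c^{(j)}=\mathbb E\,\varphi^{(j)}(g(v)-X)\in[1/N,1].$$

Consider the variable that equals $(g(v)-f(y))_+$ when $U(y)>v$ and $0$ otherwise. By admissibility and the monotonicity of $g$, it is stochastically dominated by $X$. Hence
$$\mathbb E[\varphi^{(j)}(f(y));\,U(y)>v]\le c^{(j)}.$$

Likewise, the variable that equals $(f(y)-g(j))_+$ when $0<U(y)\le j$ and $0$ otherwise is dominated by $Y$. Hence
$$\frac{c^{(j)}}e+\mathbb E\Big[\ln\frac1{\varphi^{(j)}(f(y))};\,0<U(y)\le j\Big]\le\frac{c^{(j)}}e+\mathbb E\ln\frac1{\varphi^\circ(Y)}\le\rho_v(j)+\frac1N .$$
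For $j=v+1$, the same conclusions hold with $\varphi^{(j)}\equiv1$, $c^{(j)}=1$ and the convention $\rho_v(v+1)=1/e$.

Set $\lambda_k=(1+\delta)^k/N$, so that $1\le\lambda_K\le1+\delta$. Let $k(j)$ be the least $k$ with $\lambda_k\ge\rho_v(j)+1/N$. This map is nondecreasing.

For each $k$ in its range, let $(\varphi_k,c_k)$ be the pair belonging to the largest $j$ with $k(j)=k$. For every other $k$, take $\varphi_k\equiv1$ and $c_k=1$. Then (3) and (4) hold. By the monotonicity of $\rho_v$,
$$\sum_{j=1}^{v+1}\lambda_{k(j)}\le(1+\delta)\sum_{j=1}^{v+1}\Big(\rho_v(j)+\frac1N\Big)\le(1+\delta)\Big(\Lambda(N)+\frac2e+1\Big).\qquad∎$$

*Derivation of Table 1.* We evaluate (1) in four cases.

*Optimism only.* Let $Y=0$ and write $\alpha=\varphi(0)$. The objective is at least
$$\alpha\Pr[X\ge t]/e+\ln(1/\alpha)\ge\Pr[X\ge t]/e .$$
This value is approached by taking $\varphi=1$ on $[-\infty,0]$ and letting it tend to $0$ elsewhere. So $\rho(t)=\Pr[X\ge t]/e$. This gives the two optimistic rows and, with $X=\infty$, the last row.

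*Pessimism only.* Let $X=0$ and write $\alpha=\varphi(t)$. The objective is at least $\alpha/e+\Pr[Y\ge t]\ln(1/\alpha)$. Equality holds when $\varphi=1$ below $t$ and $\varphi=\alpha$ from $t$ on. Minimizing over $\alpha$ gives
$$\rho(t)=h\big(\min\{\Pr[Y\ge t],\,1/e\}\big).$$
This gives the two pessimistic rows. Apart from the cap at $1/e$, its integral is the cumulative residual entropy of $Y$ (Rao et al., 2004).

*Bounded errors.* If $X$ and $Y$ are constants, translating $\varphi$ reduces to the first case. Thus $\rho(t)=\frac1e\mathbf 1[t\le X+Y]$, which gives the first row. For the third row, take $g=\ln$, $X=\ln\frac1{1-\varepsilon}$ and $Y=\ln(1+\varepsilon)$. Then $\rho_v(u)=1/e$ for $u\ge\frac{1-\varepsilon}{1+\varepsilon}v$, and it is $0$ below that point.

*Laplace tails.* By scaling, assume $\Pr[X>s]=\Pr[Y>s]=\frac12e^{-s}$. It is optimal to make $\varphi$ constant on $[-\infty,0]$ and on $[t,\infty]$, so we may clip both $t-X$ and $Y$ to $[0,t]$.

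After clipping, the law of $Y$ has density $e^{t-2s}$ with respect to the law of $t-X$, including at the endpoints. Pointwise minimization gives $\varphi(s)=\min\{1,e^{1+t-2s}\}$, which is nonincreasing.

Thus $\rho(t)=1/e$ for $t\le1$. For $t>1$, with $s_0=(t+1)/2$,
$$\rho(t)=\tfrac12e^{-s_0}+\int_{s_0}^t\tfrac12e^{-s}(2s-t)\,ds+\tfrac12te^{-t}=2e^{-(t+1)/2}-e^{-t}.$$
Hence $\int_0^\infty\rho=1/e+4/e-1/e=4/e$. ∎
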